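\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}

\title{How many graph pairs are needed to learn\\ subtree pattern importance?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weisfeiler-Lehman (WL) based graph kernels compare two graphs through the subtree patterns they share. Nguyen, Nguyen and Mamitsuka proposed to learn a nonnegative weight for each pattern from a pairwise loss, and to replace the $n^2$ pairs of $n$ training graphs by $T$ random pairs. We study how small $n$ and $T$ can be for node-labeled graphs with at most $N$ nodes, when the goal is to come within a small $\varepsilon$ of the best nonnegative weights of any norm. For their loss, clipped to a bounded range, and any fixed number $H$ of WL iterations, $\Theta(N/\varepsilon^2)$ graphs and $\Theta(N^2/\varepsilon^2)$ pairs are necessary and sufficient in the worst case. The lower bound on pairs covers every learner that sees graphs only through the patterns shared by the pairs it queries, even adaptively, and compares at most $\sqrt T$ graphs with themselves. At fixed accuracy and the smallest sufficient $n$, such a learner needs a constant fraction of all pairs. Up to logarithmic factors, the same bounds hold for every $H$. The key step is that the feature vector of a pair of i.i.d.\ graphs lies, with probability $1-\varepsilon$, in a fixed subspace of dimension $O(N^2\log(2H)/\varepsilon)$. For the zero-one loss on pairs we get the same bounds on $T$, while the number of graphs becomes $\Theta(N\min\{H,N\}/\varepsilon^2)$. The upper bounds are statistical and do not address running time.
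\end{abstract}

\section{Introduction}
Molecules, proteins and social networks are commonly stored as graphs with labeled nodes, and graph kernels are a standard way to learn from them. Several successful kernels rest on the Weisfeiler-Lehman (WL) labeling scheme, which describes the neighborhood of each node by a sequence of \emph{subtree patterns}. Examples are the WL subtree kernel \cite{sher}, the WL optimal assignment kernel \cite{oa} and the Wasserstein WL (WWL) kernel \cite{wwl}.

Nguyen, Nguyen and Mamitsuka \cite{nnm} gave each pattern of the WWL kernel its own nonnegative weight. They learn the weights from a loss averaged over the $n^2$ pairs of $n$ training graphs. Because the full batch is slow, their algorithm takes $T$ projected gradient steps, each on one random pair. They bound its generalization gap by a quantity that decays like $1/\sqrt n$ and grows linearly with $T$.

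Two questions arise about how far this can be improved. First, can one compete with \emph{all} nonnegative weights, without early stopping or a norm constraint, although there are many more patterns than graphs? Second, how few pairs can replace the full batch? The general theory of pairwise learning suggests that $T=O(n)$ should do \cite{ccb,yang,davy}.

In this paper we answer both questions for graphs with at most $N$ nodes. We treat the smoothed hinge loss of \cite{nnm}, clipped to a bounded range, and the zero-one loss on pairs. The first answer is yes. The second is that $O(n)$ pairs do not suffice. For a fixed number $H$ of WL iterations and a small target excess risk $\varepsilon$, the smallest sufficient sample has $n=\Theta(N/\varepsilon^2)$ graphs in the worst case, and a learner that works through pair features (Definition~\ref{def:learner}) then needs
\[
T=\Theta(N^2/\varepsilon^2)=\Theta(nN)=\Theta(\varepsilon^2n^2)
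\]
pairs. Changing the learning rate, adding a regularizer or choosing pairs adaptively does not avoid this. We also determine the effect of $H$ up to logarithmic factors (Table~\ref{tab}). For the zero-one loss, the number of graphs grows linearly with $H$ until $H$ is of order $N$, whereas the number of pairs grows at most logarithmically.

\begin{table}[h]
\centering
\caption{Worst-case requirements for excess risk $\varepsilon$, up to constant factors (Theorem~\ref{thm:main}). Every entry is to be divided by $\varepsilon^2$, and $\bar H=\min\{H,2N\}$.}
\label{tab}
\medskip
\begin{tabular}{lll}
\hline
 & Necessary & Sufficient\\
\hline
Pairs, either loss & $N^2$ & $N^2\min\{\bar H^2,\ \log(2\bar H)\log^2(1/\varepsilon)\}$\\
Graphs, clipped smoothed hinge loss & $N$ & $N\min\{\bar H,\ \log^2N\}$\\
Graphs, zero-one loss & $N\bar H$ & $N\bar H$\\
\hline
\end{tabular}
\end{table}

Section 2 reviews the weighted WWL distance and earlier guarantees. Section 3 formulates the problem and proves the lower bounds. Section 4 proves the upper bounds and combines the two. Section 5 discusses limitations and open questions.

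\section{Related work}
Let $\G_N$ be the set of simple undirected graphs with between $1$ and $N$ nodes, whose node labels come from a countably infinite set. The training set $D_n$ consists of $n$ independent examples $z_i=(g_i,y_i)$ from an unknown distribution $\PP$ on $\G_N\times\{-1,1\}$. We write $[m]=\{1,\dots,m\}$, and $\log$ has base $2$.

\subsection{WL scheme and subtree patterns}
\begin{defn}[Subtree patterns, \cite{sher}]
For a node $u$, let $\lambda_0(u)$ be its label. Let $\lambda_{h+1}(u)$ be the pair formed by $\lambda_h(u)$ and the multiset of values $\lambda_h(x)$ over the neighbors $x$ of $u$. We call $\lambda_h(u)$ the \emph{pattern of level $h$} carried by $u$. It determines its \emph{ancestors} $\lambda_{h'}(u)$, $h'<h$.
\end{defn}

\noindent\textbf{Notations:} We write $v\in g$ if some node of $g$ carries the pattern $v$, and $\mu_g(v)$ for the fraction of nodes that do. The set of patterns of levels $1,\dots,H$ occurring in $\G_N$ is $\Sigma$. We use two standard properties.

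\begin{lem}\label{lem:wl}
\textup{(a)} Let $u,x$ be nodes at distance $r\le h$. If $\lambda_h(u)\in g'$, then $\lambda_{h'}(x)\in g'$ for every $h'\le h-r$.

\textup{(b)} Let $u,u'$ lie in connected components with $k$ and $k'$ nodes. If $\lambda_h(u)=\lambda_h(u')$ for some $h\ge k+k'$, then equality holds at every level.
\end{lem}
\begin{proof}
(a) If $\lambda_h(u)=\lambda_h(u')$, each neighbor of $u$ has the same pattern of level $h-1$ as some neighbor of $u'$. Iterate along a path and pass to ancestors.

(b) The patterns of level $h$ partition the nodes of the two components. These partitions refine one another, and they stop changing once two consecutive ones agree. This happens within $k+k'$ steps.
\end{proof}

\subsection{WWL kernels with subtree pattern weights}
The feature vector of a pair of graphs in \cite{nnm} is the finitely supported vector
\[
\Z(g,g')=\Big(\tfrac1H\min\{\mu_g(v),\mu_{g'}(v)\}\Big)_{v\in\Sigma}.
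\]
A weight vector $\W=(w_v)_{v\in\Sigma}$ defines the \emph{score} $s_\W(g,g')=\langle \W,\Z(g,g')\rangle$ and the dissimilarity $d_\W=b-s_\W$, where $b$ is a constant. Unit weights and $b=1$ give the WWL distance. The kernel $e^{-\gamma d_\W}$ is valid for all $\gamma>0$ and $\W\ge0$. Weights on WL patterns have also been learned by multiple kernel learning \cite{kriege} and by fitting the distances of a neural network \cite{wilt}.

By Lemma~\ref{lem:wl}(b), coordinates of $\Z$ at levels above $2N$ only repeat those at level $2N$. So $H$ and $\bar H=\min\{H,2N\}$ give the same score functions on $\G_N$, both for real and for nonnegative weights.

\subsection{Generalization in pairwise learning}
The bound of \cite{nnm} is obtained from uniform stability, and sharper stability bounds for pairwise losses are given in \cite{lei}. Cl\'emen\c{c}on \textit{et al.}\ \cite{ccb} showed that $O(n)$ random pairs preserve the $O(1/\sqrt n)$ rate of the full batch, up to a logarithm, for classes of finite VC dimension. Yang \textit{et al.}\ \cite{yang} reached this rate with $O(n)$ gradient steps for smooth convex Lipschitz losses, with constants depending on the norm of the optimum. Davy \textit{et al.}\ \cite{davy} treated nonuniform sampling of $O(n)$ pairs under a covering number assumption.

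None of these results gives a uniform bound for all $\W\ge0$. The norms are unbounded, and any number of pairs can be shattered by giving each pair a private pattern. The VC bounds for WL based models in \cite{morris,franks} concern classifiers of single graphs.

The closest idea is that of Livni and Mansour \cite{livni}; see also \cite{cm}. They control the average over \emph{all} pairs by the VC dimension that remains when one argument is fixed. Theorem~\ref{thm:gap} applies their argument. Our lower bounds use Assouad's method \cite{tsybakov} on new families of graphs, and Theorem~\ref{thm:subspace} uses the greedy selection of the Vitali covering lemma. We know of no earlier lower bound on $n$ or $T$ for learning subtree pattern weights.

\section{Lower bounds for learning subtree pattern importance}

\subsection{Formulation of the learning problem}
For $z=(g,y)$ and $z'=(g',y')$, the loss $\ell(\W,z,z')$ equals $\phi_+(s_\W(g,g'))$ if $y=y'$ and $\phi_-(s_\W(g,g'))$ otherwise. We consider two choices.

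\smallskip\noindent\textbf{Zero-one loss.} Here $\phi_+(s)=\mathbf 1[s\le1]$ and $\phi_-(s)=\mathbf 1[s>1]$. Any other positive threshold is equivalent after rescaling $\W$.

\smallskip\noindent\textbf{Smoothed hinge loss.} Fix $\sigma>0$, $\alpha_2\ge0$ and $b\ge\alpha_1>\alpha_2+2\sigma$. The experiments in \cite{nnm} use $\alpha_1=1$, $\alpha_2=0.5$ and $\sigma=0.1$. Let $V(t)$ be $0$ for $t\le0$, $t^2/(2\sigma)$ for $0\le t\le\sigma$, and $t-\sigma/2$ for $t\ge\sigma$. With $d$ the point of $[0,b]$ nearest to $b-s$, put
\[
\phi_+(s)=\frac{V(d-\alpha_2)}{M},\qquad \phi_-(s)=\frac{V(\alpha_1-d)}{M},\qquad M=\max\{b-\alpha_2,\alpha_1\}-\frac\sigma2 .
\]
Up to the factor $1/M$, this is the loss of \cite{nnm} on the range $0\le d_\W\le b$ assumed in their analysis. Outside that range it is clipped.

\smallskip
In both cases $\phi_\pm$ take values in $[0,1]$, $\phi_+$ is nonincreasing, $\phi_-$ is nondecreasing, and
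\begin{equation}\label{eq:loss}
\phi_-(0)=0,\qquad \phi_+(s^*)=0,\qquad \kappa:=\min_s\big(\phi_+(s)+\phi_-(s)\big)\in(0,1].
\end{equation}
For the zero-one loss, $s^*=2$ and $\kappa=1$. For the hinge loss, $s^*=b$ and $\kappa=(\alpha_1-\alpha_2-\sigma)/M$, because $V(t)\ge t-\sigma/2$; the minimum is attained whenever $\alpha_2+\sigma\le d\le\alpha_1-\sigma$. Throughout, $c$ and $C$ denote positive constants that depend only on the loss.

The risk is $R(\W)=\E\,\ell(\W,z,z')$ for independent $z,z'\sim\PP$. The \emph{excess risk} of a learner with output $\widehat\W$ is $\E R(\widehat\W)-\inf_{\W\ge0}R(\W)$.

\begin{defn}[$T$-pair learner]\label{def:learner}
A $T$-pair learner is given $y_1,\dots,y_n$. It makes at most $T$ queries $(i,j)\in[n]^2$, possibly adaptive and randomized, and receives $\Z(g_i,g_j)$ for each. It then outputs any $\widehat\W\in\mathbb R^\Sigma$. The expected number of distinct self-queries $(i,i)$ must be at most $\sqrt T$.
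\end{defn}

Self-queries are limited because each shows all patterns of a graph. Uniform sampling with replacement obeys the limit, since $\min\{T/n,n\}\le\sqrt T$. The gradient of the loss on a pair is determined by $\W$, the two classes and $\Z$. So the stochastic algorithm of \cite{nnm} is a $T$-pair learner, as are its variants with minibatches, momentum or other losses, with $T$ counting pairs. The full batch is the case $T=n^2$.

In the constructions below, all graphs of a family have the same number $N'$ of nodes, and each pattern that receives a weight occurs at most once per graph. To give a pattern \emph{value} $t$ means to give it weight $tHN'$, so that it adds $t$ to the score of a pair that shares it. The value of the label of an isolated node is that of its pattern of level $1$. Unmentioned patterns get weight $0$.

\subsection{A lower bound on the number of pairs}
A pattern that occurs in a fraction $p$ of the graphs is shared by only a fraction $p^2$ of the pairs. This alone does not make learning hard, since an unfamiliar shared pattern could simply be taken as evidence of equal classes. We therefore give each informative pattern a decoy of the same frequency.

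Fix integers $m\ge1$ and $q\ge2m$. Put $a=\kappa/6$ and choose $\nu\in(0,1/2)$ with $2\nu(1-\nu)=a$. Call the elements of $\mathcal K=[m]\times[q]\times\{-1,1\}$ \emph{keys}. For $\theta\in\{-1,1\}^{\mathcal K}$, define $\PP_\theta$ as follows. Draw independently uniform signs $y,\tilde y$, a sign $\zeta$ with $\Pr[\zeta=-1]=\nu$, and uniform $x_1,\dots,x_m,\tilde x_1,\dots,\tilde x_m\in[q]$. The example has class $y$. Its graph has $2m+2$ isolated nodes with the following distinct labels:
\begin{itemize}
\item a fixed label $*$ and a \emph{marker} $\zeta y$;
\item for each $l\in[m]$, the \emph{class letter} $(k,\theta_k)$ with $k=(l,x_l,y)$;
\item for each $l\in[m]$, the \emph{decoy letter} $(k,-\theta_k)$ with $k=(l,\tilde x_l,\tilde y)$.
\end{itemize}
For such graphs, $\Z(g,g')$ is determined by the set $S$ of shared labels. Say that a key $k$ is \emph{revealed} if some queried pair shares $(k,1)$ or $(k,-1)$.

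\begin{lem}\label{lem:reveal}
For every $\theta$ and $n$, a $T$-pair learner reveals at most $2m(6T/q+\sqrt T)$ keys in expectation.
\end{lem}
\begin{proof}
Fix one of the $2m$ letter positions, and let $X_i\in[q]$ be the uniform variable used there by $g_i$. Call a query a \emph{hit} if its two graphs have the same letter in this position. A letter is first seen either in a self-query, or in a hit $(i,j)$ with $i\ne j$ such that $i$ took part in no earlier hit. Self-queries account for at most $\sqrt T$ letters in expectation. At most $4T/q$ indices take part in more than $q/2$ queries, and they carry at most $4T/q$ letters.

It remains to consider a query $(i,j)$, $i\ne j$, where $i$ took part in at most $q/2$ earlier queries and none was a hit. Condition on the answers so far and on all random variables other than $X_i$, including the learner's randomness. Each earlier query involving $i$ excludes at most one value of $X_i$, and the other answers exclude none. So $X_i$ is uniform on at least $q/2$ values, and the query is a hit with probability at most $2/q$. Such queries contribute at most $2T/q$ letters in expectation. Now sum over the positions.
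\end{proof}

\begin{thm}[Number of pairs]\label{thm:pairs}
Let $N\ge8$ and $H,n,T\ge1$. For either loss and every $T$-pair learner, there is a distribution on $\G_N\times\{-1,1\}$ for which the excess risk is at least $c\min\{1,N/\sqrt T\}$.
\end{thm}
\begin{proof}
Take $m=\lfloor N/2\rfloor-1$ and $q=\max\{2m,\lceil5\sqrt T\rceil\}$. Put $\rho=(1-1/q)^m\ge1/2$.

\emph{Optimal weights.} Fix $\theta$ and let $\eta(S)=\Pr[y=y'\mid S]$ for two independent examples. If $S$ contains a class letter, then $\eta(S)=1$. Suppose it does not. The decoys are independent of everything else. The markers differ with probability $a$ when $y=y'$ and with probability $1-a$ otherwise. So $\eta(S)$ equals
\[
\eta_0=\frac{a\rho}{a\rho+1-a}\le a\qquad\text{or}\qquad \eta_1=\frac{(1-a)\rho}{(1-a)\rho+a}\ge\eta_0,
\]
according as $S$ contains no marker or one marker.

Let $L_\eta=\eta\phi_++(1-\eta)\phi_-$, and let $s_0,s_1\in[0,s^*]$ minimize $L_{\eta_0},L_{\eta_1}$ over $\mathbb R$. We may assume $s_0\le s_1$. Indeed, if $s_0>s_1$, then $L_\eta(s_0)-L_\eta(s_1)$ is nonincreasing in $\eta$, so $s_0$ also minimizes $L_{\eta_1}$. Give value $s_0$ to $*$, value $s_1-s_0$ to both markers, and value $s^*$ to all class letters. These weights are nonnegative, and their score minimizes $L_{\eta(S)}$ for every $S$. Hence, writing $\hat s(S)$ for the score under $\widehat\W$,
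\begin{equation}\label{eq:regret}
R(\widehat\W)-\inf_{\W\ge0}R(\W)=\sum_S\Pr[S]\,\big(L_{\eta(S)}(\hat s(S))-\min L_{\eta(S)}\big),
\end{equation}
and every term is nonnegative.

\emph{Cost of one key.} Let $S_k=\{*,(k,1)\}$. Both graphs contain $(k,1)$ with probability $1/(4q^2)$. If $\theta_k=1$, this is a class letter, and $\Pr[S_k]\ge a\rho^2/(4q^2)$. If $\theta_k=-1$, it is a decoy, and
\[
\Pr[S_k]\ge\frac{\rho}{4q^2}\cdot\frac{a\rho+1-a}2\ge\frac{a\rho^2}{4q^2}.
\]
In both cases $\Pr[S_k]\ge a/(16q^2)$.

Set $\hat\theta_k=1$ if $\phi_+(\hat s(S_k))<\kappa/2$, and $\hat\theta_k=-1$ otherwise. If $\theta_k=1$ and $\hat\theta_k=-1$, the bracket in \eqref{eq:regret} at $S_k$ is at least $\kappa/2$. If $\theta_k=-1$ and $\hat\theta_k=1$, then \eqref{eq:loss} gives $\phi_-(\hat s(S_k))>\kappa/2$ and $\min L_{\eta_0}\le L_{\eta_0}(0)\le a$. The bracket is then at least $(1-a)\kappa/2-a\ge\kappa/4$. So each key with $\hat\theta_k\ne\theta_k$ contributes at least $a\kappa/(64q^2)$ to \eqref{eq:regret}.

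\emph{Number of wrong keys.} Draw $\theta$ uniformly. Flipping $\theta_k$, with all other random variables fixed, exchanges the labels $(k,1)$ and $(k,-1)$ in every graph. If $k$ is not revealed, this changes no answer, hence no query and no output. Therefore
\[
\Pr[\hat\theta_k\ne\theta_k]\ge\tfrac12\Pr[k\text{ is not revealed}].
\]
By Lemma~\ref{lem:reveal}, the expected fraction of the $2mq$ keys that are revealed is at most $6T/q^2+\sqrt T/q<1/2$. So at least $mq/2$ keys are wrong in expectation. The excess risk, averaged over $\theta$, is at least
\[
\frac{mq}2\cdot\frac{a\kappa}{64q^2}=\frac{\kappa^2}{768}\cdot\frac mq\ge c\min\Big\{1,\frac N{\sqrt T}\Big\}.\qedhere
\]
\end{proof}

The large label set can be traded for a polylogarithmic factor. The proof is in the appendix.

\begin{prop}\label{prop:forest}
There is an absolute constant $C_1$ with the following property. If $H\ge2$ and $N_1=\lfloor N/(C_1\log^2(2NT))\rfloor\ge8$, then Theorem~\ref{thm:pairs} holds with the bound $c\min\{1,N_1/\sqrt T\}$ for a distribution on forests in $\G_N$ whose nodes all have the same label.
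\end{prop}

\subsection{A lower bound on the number of graphs}
The next bound holds even for learners that see all of $D_n$. It uses one frequent graph against which many others are compared. Put $\psi=\phi_+-\phi_-$, and call a score $s$ \emph{balanced} if $\phi_+(s)+\phi_-(s)=\kappa$. The following lemma is proved in the appendix.

\begin{lem}\label{lem:anchor}
Let $A,Q_1,\dots,Q_K\in\G_N$ and $0<\Delta\le1$. Suppose that for every $\theta\in\{-1,1\}^K$ there is $\W\ge0$ such that
\begin{enumerate}
\item $\phi_+(s_\W(A,A))=0$;
\item all scores $s_\W(A,Q_i)$ and $s_\W(Q_i,Q_j)$ are balanced;
\item $\psi(s_\W(A,Q_i))=-\Delta\theta_i$ for all $i$.
\end{enumerate}
Then every learner using $n$ examples has excess risk at least $\frac{\Delta^2}{32}\min\{1,\sqrt{K/n}\}$ for some distribution.
\end{lem}

\begin{thm}[Number of graphs]\label{thm:graphs}
Let $N\ge8$ and $H,n\ge1$. Put $K^-=N$ for the smoothed hinge loss and $K^-=N\bar H$ for the zero-one loss. Every learner using $n$ examples has excess risk at least $c\min\{1,\sqrt{K^-/n}\}$ for some distribution on $\G_N\times\{-1,1\}$.
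\end{thm}
\begin{proof}
We apply Lemma~\ref{lem:anchor}. All graphs are padded to $N$ nodes with isolated nodes labeled $0$.

\emph{Smoothed hinge loss.} Let $K=N-2$. The graph $A$ has isolated nodes labeled $*,\#,1,\dots,K$, and $Q_i$ has isolated nodes labeled $*$ and $i$. Give $\#$ the value $b$ and $*$ the value $b-\alpha_1+\sigma$. Give $i$ the value $\alpha_1-\alpha_2-2\sigma$ if $\theta_i=1$, and $0$ otherwise. Every pair other than $(A,A)$ then has $d_\W\in\{\alpha_2+\sigma,\alpha_1-\sigma\}$. The three conditions hold with $\Delta=(\alpha_1-\alpha_2-2\sigma)/M$.

\emph{Zero-one loss.} Every score is balanced. Let $m=\lfloor N/2\rfloor$ and $r=\min\{H,\lfloor m/4\rfloor\}$. Let $\mathcal I$ be the set of integer intervals $[x-h,x+h]\subseteq[m]$ with center $x\in[m]$ and radius $h\in[r]$. Then $K=|\mathcal I|\ge rm/2\ge N\bar H/192$.

The graph $A$ consists of a path labeled $1,\dots,m$ and isolated nodes labeled $m+1,\dots,m+r,\#$. For $I\in\mathcal I$ of radius $h$, the graph $Q_I$ consists of the subpath on $I$ and an isolated node labeled $m+h$. For $J=[x-h',x+h']\in\mathcal I$, let $v_J$ be the pattern $\lambda_{h'}(x)$ in $A$. Then $v_J\in Q_I$ if and only if $J\subseteq I$. One direction is Lemma~\ref{lem:wl}(a). The other holds because $\lambda_{h'}(x)$ depends only on the ball of radius $h'$ around $x$.

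Given $\theta$, solve $\sum_{J\subseteq I}\beta_J=\theta_I$ for all $I\in\mathcal I$, in order of increasing radius. Let $B=\max_J|\beta_J|\ge1$. Give $v_J$ the value $(B+\beta_J)/(Br^2)$, the label $m+h$ the value $1-h^2/r^2$, and $\#$ the value $2$. All these values are nonnegative. An interval of radius $h$ contains $\sum_{h'=1}^h(2(h-h')+1)=h^2$ members of $\mathcal I$, so
\[
s_\W(A,Q_I)=\frac{Bh^2+\theta_I}{Br^2}+1-\frac{h^2}{r^2}=1+\frac{\theta_I}{Br^2}.
\]
The three conditions hold with $\Delta=1$.
\end{proof}

Theorems~\ref{thm:pairs} and~\ref{thm:graphs} also hold for the convex, unclipped loss of \cite{nnm}. Removing the clipping cannot lower the learner's risk. It leaves the risk of our comparison weights unchanged, because their score leaves $[0,b]$ only by exceeding $b$ on pairs of equal class, where the loss is zero in both versions.

\section{Theoretical Guarantees: Nearly Matching Upper Bounds}
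We first bound the dimension of the features that a random pair is likely to have (Theorem~\ref{thm:subspace}). This controls the error made by sampling pairs (Theorem~\ref{thm:sample}). We then bound the generalization gap of the full batch (Theorem~\ref{thm:gap}) and combine the results in Theorem~\ref{thm:main}.

\subsection{Basic setup and notations}
\textbf{Empirical error.} The full batch objective is $R_{D_n}(\W)=n^{-2}\sum_{i,j}\ell(\W,z_i,z_j)$.

\smallskip\noindent\textbf{Sampled error.} We write $\widehat R_T(\W)$ for the average of $\ell(\W,z_i,z_j)$ over $T$ pairs $(i,j)$ drawn independently and uniformly from $[n]^2$.

\smallskip\noindent\textbf{Empirical processes.} Let $\xi_1,\xi_2,\dots$ be independent uniform signs. We use three standard facts \cite[Chapter 8]{vershynin}, in which $C_0$ is an absolute constant.
\begin{enumerate}
\item[(F1)] For i.i.d.\ $X_i$ and a class of bounded functions $f$,
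$\E\sup_f|\frac1m\sum_{i=1}^mf(X_i)-\E f(X_1)|\le\frac2m\E\sup_f|\sum_{i=1}^m\xi_if(X_i)|$.
\item[(F2)] For a family of sets $I\subseteq[m]$ of VC dimension at most $k$, where $k\ge1$,
$\E\sup_I|\sum_{i\in I}\xi_i|\le C_0\sqrt{km}$.
\item[(F3)] For a class of $[0,1]$-valued functions with covering numbers $\mathcal N(\delta)$ in the supremum norm,
$\E\sup_f|\sum_{i=1}^m\xi_if(X_i)|\le C_0\sqrt m\int_0^1\sqrt{1+\log\mathcal N(\delta)}\,d\delta$.
\end{enumerate}
The following routine consequence of (F2) is proved in the appendix.

\begin{lem}\label{lem:linear}
Let $\Z_1,\dots,\Z_m$ span a space of dimension at most $k$, where $k\ge1$, and let $\phi_1,\dots,\phi_m:\mathbb R\to[0,1]$ be monotone. Then $\E\sup_\W|\sum_i\xi_i\phi_i(\langle\W,\Z_i\rangle)|\le C_0\sqrt{km}$.
\end{lem}

\subsection{Dimension of the shared subtree patterns}
A graph has up to $NH$ patterns, so one might expect the number of pairs to scale like $(NH)^2$. The WL scheme prevents this. If two nodes keep agreeing for $t$ further levels, so do the nodes around them, and a union bound over nodes counts the same event about $t$ times.

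\begin{thm}\label{thm:subspace}
Let $g,g'$ be i.i.d.\ from any distribution on $\G_N$, and let $0<\varepsilon\le1$. There is a linear subspace $U$, depending only on the distribution, $H$ and $\varepsilon$, such that
\[
\dim U\le\frac{45N^2\log(2H)}{\varepsilon}\qquad\text{and}\qquad\Pr[\Z(g,g')\in U]\ge1-\varepsilon .
\]
\end{thm}
\begin{proof}
Put $\tau=\varepsilon/(9N)$. In this proof patterns may have any level $h\ge1$, and $p(v)=\Pr[v\in g]$. Call the pattern $\lambda_h(u)$ \emph{rare} if
\begin{equation}\label{eq:rare}
p(\lambda_{h-t+1}(u))\le t\tau\quad\text{for some }t\in[h],
\end{equation}
and \emph{common} otherwise. This depends only on the pattern. Descendants of rare patterns are rare, and so are all patterns of level at least $1/\tau$.

For a node $u$ of any graph, let $h(u)$ be the first level at which its pattern is rare. Let $t(u)\le h(u)$ be the least $t$ that satisfies \eqref{eq:rare} at this level. Call $\lambda_{h(u)}(u)$ the \emph{frontier pattern} of $u$. It is the frontier pattern of every node that carries it. So a graph contains at most $N$ frontier patterns, and
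\begin{equation}\label{eq:front}
\sum_{v\text{ frontier}}p(v)\le N.
\end{equation}
If $x$ is adjacent to $u$, Lemma~\ref{lem:wl}(a) gives $p(\lambda_{h-t+2}(x))\le p(\lambda_{h-t+1}(u))$. Hence $\lambda_{h+1}(x)$ is rare whenever $\lambda_h(u)$ is, and for all nodes $u,x$ of a component,
\begin{equation}\label{eq:lip}
|h(u)-h(x)|\le\mathrm{dist}(u,x).
\end{equation}

\emph{Step 1: there are few common patterns.} A common pattern has $p(v)>\tau$. The number of common patterns in $\Sigma$ equals the expectation of $\sum 1/p(v)$, where the sum is over common $v\in\Sigma$ with $v\in g$. Fix a node $u$ and an integer $i\ge0$. The levels $h\le H$ with $2^i\tau<p(\lambda_h(u))\le2^{i+1}\tau$ are consecutive. By \eqref{eq:rare}, the pattern at the $t$-th of them is rare once $t\ge2^{i+1}$. So the number of common patterns in $\Sigma$ is at most
\begin{equation}\label{eq:common}
N\sum_{i\ge0}\frac{\min\{2^{i+1},H\}}{2^i\tau}\le\frac N\tau(2\log H+4).
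\end{equation}

\emph{Step 2: a covering argument.} Call a connected component $\Gamma$ \emph{settled} if $h(u)\ge2|\Gamma|$ for all $u\in\Gamma$. Fix $g$ and an unsettled component $\Gamma$ of $g$. We claim that
\begin{equation}\label{eq:cover}
\Pr_{g'}\big[g'\text{ contains the frontier pattern of some }u\in\Gamma\big]\le4\tau|\Gamma|.
\end{equation}
By \eqref{eq:lip}, every $u\in\Gamma$ has $t(u)\le h(u)<3|\Gamma|$. Put $r(u)=\lfloor(t(u)-1)/2\rfloor$. Go through $\Gamma$ in order of nonincreasing $r$, and select a node unless it is within distance $r(x)$ of a node $x$ selected earlier. The balls of radius $\lfloor r(x)/2\rfloor$ around the selected nodes $x$ are disjoint. As $\Gamma$ is connected, each has at least $\min\{\lfloor r(x)/2\rfloor+1,|\Gamma|\}\ge t(x)/4$ nodes. Thus $\sum_{x\text{ selected}}t(x)\le4|\Gamma|$.

Suppose $\lambda_{h(u)}(u)\in g'$. Some selected $x$ is within distance $r(x)$ of $u$. By \eqref{eq:lip},
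\[
h(u)-\mathrm{dist}(u,x)\ge h(x)-2r(x)\ge h(x)-t(x)+1\ge1.
\]
Lemma~\ref{lem:wl}(a) now gives $\lambda_{h(x)-t(x)+1}(x)\in g'$. By \eqref{eq:rare}, this event has probability at most $t(x)\tau$. Summing over the selected nodes proves \eqref{eq:cover}.

\emph{Step 3: the subspace.} Let $v$ be a frontier pattern of level $h\le H$, carried by a node $u$ in a settled component of some graph in $\G_N$. Let $\chi_v$ be the indicator vector of $\{\lambda_h(u),\dots,\lambda_H(u)\}$. Every such component has at most $h/2$ nodes, so by Lemma~\ref{lem:wl}(b), $\chi_v$ does not depend on the choice of $u$.

Let $U$ be spanned by the unit vectors of the common patterns in $\Sigma$ and by the vectors $\chi_v$ with $p(v)>\tau$. By \eqref{eq:front} and \eqref{eq:common},
\[
\dim U\le\frac N\tau(2\log H+5)\le\frac{45N^2\log(2H)}{\varepsilon}.
\]
By \eqref{eq:front}, the two graphs share a frontier pattern with $p(v)\le\tau$ with probability at most $N\tau$. By \eqref{eq:cover}, they share a frontier pattern that is carried in an unsettled component of either graph with probability at most $8N\tau$. With probability at least $1-\varepsilon$, neither happens.

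In that case let $v\in\Sigma$ be a shared frontier pattern. All nodes of $g$ and $g'$ that carry $v$ lie in settled components, so they all carry the same patterns at later levels. The restriction of $\Z(g,g')$ to $v$ and its descendants is therefore a multiple of $\chi_v$, and $p(v)>\tau$. Every shared rare pattern equals or descends from exactly one shared frontier pattern. Hence $\Z(g,g')\in U$.
\end{proof}

\begin{thm}[Sampling pairs]\label{thm:sample}
For either loss, every fixed data set $D_n$ of graphs in $\G_N$, and every integer $J\ge1$,
\[
\E\sup_{\W\in\mathbb R^\Sigma}\big|\widehat R_T(\W)-R_{D_n}(\W)\big|\le C\min\bigg\{\frac{N\bar H}{\sqrt T},\ JN\sqrt{\frac{\log(2\bar H)}T}+2^{-J}\bigg\}.
\]
\end{thm}
\begin{proof}
We may assume $H=\bar H$. A sampled pair consists of two independent draws from the empirical distribution of $D_n$, and all probabilities below refer to that distribution.

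Let $B_1,B_2,\dots$ be disjoint sets of pairs. Suppose $B_j$ has probability $q_j$ and its feature vectors span a space of dimension at most $k_j$, where $k_j\ge1$. Let $q_\infty$ be the probability of the remaining pairs. Apply (F1), then Lemma~\ref{lem:linear} to the sampled pairs in each $B_j$, and then Jensen's inequality to their number. The expected supremum is at most
\begin{equation}\label{eq:layers}
2C_0\sum_j\sqrt{q_jk_j/T}+2q_\infty .
\end{equation}

For the second bound, let $U_j$ be the subspace of Theorem~\ref{thm:subspace} with $\varepsilon=2^{-j}$, for $j\in[J]$. Put a pair in $B_j$ if $j$ is the least index with $\Z\in U_j$. Then $q_j\le2^{1-j}$, $q_\infty\le2^{-J}$, and we can take $k_j=45N^22^j\log(2H)$. Substitute in \eqref{eq:layers}.

For the first bound, let $\Sigma_j=\{v\in\Sigma:2^{-j}<p(v)\le2^{1-j}\}$ and $m_j=\sum_{v\in\Sigma_j}p(v)$ for $j\ge1$. Then $\sum_jm_j\le NH$. Put a pair in $B_j$ if $j$ is the largest index such that it shares a pattern of $\Sigma_j$. Then $q_j\le2^{1-j}m_j$, and for nonempty $B_j$ we can take $k_j=\sum_{i\le j}2^im_i$. By the Cauchy--Schwarz inequality,
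\[
\sum_j\sqrt{q_jk_j}\le\Big(2\sum_jm_j\Big)^{1/2}\Big(\sum_j\sum_{i\le j}2^{i-j}m_i\Big)^{1/2}\le2NH.
\]
The pairs with $\Z=0$ form one further set, with dimension bound $1$. Substitute in \eqref{eq:layers} again.
\end{proof}

\subsection{Bound on generalization gap}
When one graph of a pair is fixed, only its own $NH$ weights matter. For the hinge loss, nonnegativity reduces the dependence on $H$ further. The next lemma is proved in the appendix.

\begin{lem}\label{lem:entropy}
Let $N\ge2$, $g\in\G_N$ and $0<\delta\le1$. The functions $g'\mapsto\min\{s_\W(g,g'),b\}$ on $\G_N$, with $\W\ge0$, have a $2\delta b$-cover in the supremum norm whose size has logarithm $O\big(N\delta^{-1}\log(N/\delta)\log(H+1)\big)$.
\end{lem}

\begin{thm}\label{thm:gap}
Let $N\ge2$. Put $K^+=N\bar H$ for the zero-one loss and $K^+=N\min\{\bar H,\log^2N\}$ for the clipped smoothed hinge loss. For every $\PP$,
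\[
\E\sup_{\W\ge0}|R(\W)-R_{D_n}(\W)|\le C\sqrt{K^+/n}.
\]
\end{thm}
\begin{proof}
Assume $H=\bar H$. Following \cite{livni}, we fix one argument of the loss and put
\[
\Phi(z)=\sup_{\W\ge0}\Big|\frac1n\sum_j\ell(\W,z,z_j)-\E_{z'}\ell(\W,z,z')\Big|.
\]
Add and subtract $\frac1n\sum_i\E_{z'}\ell(\W,z_i,z')$. Since $\ell$ is symmetric, this gives
\[
\sup_{\W\ge0}|R(\W)-R_{D_n}(\W)|\le\frac1n\sum_i\Phi(z_i)+\E_z\Phi(z).
\]
In $\Phi(z_i)$, replacing the second argument of the term $j=i$ by an independent copy changes the value by at most $1/n$. So the expectation of the right side is at most $2\sup_z\E\Phi(z)+1/n$.

Fix $z=(g,y)$. The vectors $\Z(g,g_j)$ are supported on the at most $NH$ patterns of $g$. So (F1) and Lemma~\ref{lem:linear} give $\E\Phi(z)\le2C_0\sqrt{NH/n}$. The hinge loss is a $(1/M)$-Lipschitz function of $\min\{s_\W,b\}$. In that case (F1), (F3), Lemma~\ref{lem:entropy} and $H\le2N$ also give
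\[
\E\Phi(z)\le C\sqrt{\frac{N\log N}n}\int_0^1\sqrt{\frac{\log(N/\delta)}\delta}\,d\delta\le C\sqrt{\frac{N\log^2N}n}.\qedhere
\]
\end{proof}

This bound holds for all nonnegative weights at once. In particular it does not depend on the learning rate, the number of steps or the number of patterns. We can now combine the lower and upper bounds.

\begin{thm}\label{thm:main}
For the zero-one loss and for the clipped smoothed hinge loss, there are $c,C>0$ such that the following holds for all $N\ge8$, $H\ge1$ and $0<\varepsilon<c$. Let $K^-$ and $K^+$ be as in Theorems~\ref{thm:graphs} and~\ref{thm:gap}.
\begin{enumerate}
\item If a $T$-pair learner using $n$ examples has excess risk at most $\varepsilon$ for every distribution on $\G_N\times\{-1,1\}$, then
\[
n\ge cK^-/\varepsilon^2\qquad\text{and}\qquad T\ge cN^2/\varepsilon^2 .
\]
\item Minimizing $\widehat R_T$ over $\W\ge0$, to within $\varepsilon/2$, is such a learner whenever
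\[
n\ge\frac{CK^+}{\varepsilon^2}\qquad\text{and}\qquad T\ge\frac{CN^2}{\varepsilon^2}\min\big\{\bar H^2,\ \log(2\bar H)\log^2(1/\varepsilon)\big\}.
\]
Minimizing $R_{D_n}$ instead gives the same guarantee under the condition on $n$ alone.
\end{enumerate}
\end{thm}
\begin{proof}
The first claim follows from Theorems~\ref{thm:pairs} and~\ref{thm:graphs}. For the second, the excess risk is at most
\[
\frac\varepsilon2+2\,\E\sup_{\W\ge0}|R-R_{D_n}|+2\,\E\sup_{\W\ge0}|R_{D_n}-\widehat R_T|,
\]
and the last term is absent for the full batch. Apply Theorem~\ref{thm:gap}, and Theorem~\ref{thm:sample} with $J=\lceil2\log(1/\varepsilon)\rceil$.
\end{proof}

\section{Conclusion and Discussion}
We determined how many graphs and pairs are needed to compete with all nonnegative subtree pattern weights. The bounds match up to constants for fixed $H$, and up to logarithmic factors for all $H$. With many graphs, sampling is justified: about $N^2/\varepsilon^2$ pairs approximate the full batch objective for all weights at once, however large $n$ is. With only as many graphs as necessary, a $T$-pair learner needs a fraction of order $\varepsilon^2$ of all pairs in the worst case.

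The results have limits. The comparison weights in the lower bounds have norms that grow with $N$. For a ball of fixed radius, as in the experiments of \cite{nnm}, the norm-based bounds of Section 2.3 apply instead. Theorem~\ref{thm:pairs} does not restrict methods that read individual graphs, for example through an index from patterns to graphs, and it suggests using them. The upper bounds minimize a bounded, nonconvex loss, and we do not give an efficient algorithm for this. All results concern the pairwise risk and not the error of a support vector machine trained afterwards.

It remains open whether the logarithmic factors in Table~\ref{tab} are needed, and in particular whether $\log(2H)$ can be removed from Theorem~\ref{thm:subspace}.

\appendix
\section{Appendices}

\subsection{Proof of Proposition \ref{prop:forest}}
\begin{proof}
Let $k\ge2$. For $X\subseteq[2k]$ with $|X|=k$ and $1\in X$, define an unlabeled forest $F_X$ with two centers and middle nodes $1,\dots,2k$. The first center is joined to the middle nodes in $X$, and the second to the others. Middle node $i$ also has $k+i$ pendant leaves. There are at least $2^{k-1}$ such forests, each with $4k^2+3k+2$ nodes.

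The degree of a node shows whether it is a center, a leaf or middle node $i$. The patterns of centers at level $1$, of middle nodes at levels at most $2$, and of leaves at levels at most $3$ occur with the same multiplicities in every $F_X$. Every other pattern determines the indices of the neighbors of one center. It therefore determines $X$ and occurs in no other forest of the family.

Take the construction of Theorem~\ref{thm:pairs} for $N_1$ nodes. It uses $4mq+3=O(N^2+N\sqrt T)$ labels, so with $k=O(\log(2NT))$ we can assign a different forest to each label. Replace every node by its forest. For large $C_1$, the resulting graphs lie in $\G_N$. A pair with shared label set $S$ now has feature vector $\Z_0+\sum_{e\in S}\Z_e$, for fixed nonnegative vectors with disjoint supports. Each $\Z_e$ is nonzero because $H\ge2$. So the feature vector is still determined by $S$, and any nonnegative values of the labels can be realized by nonnegative weights. These are the only properties of the graphs used in the proof of Theorem~\ref{thm:pairs}.
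\end{proof}

\subsection{Proof of Lemma \ref{lem:anchor}}
\begin{proof}
Put $\tau=\frac\Delta4\min\{1,\sqrt{K/n}\}$. For each $\theta$, consider the following distribution. With probability $1/2$ the example is $(A,1)$. Otherwise it is $(Q_i,y)$, with $i$ uniform and $\E[y\mid i]=\tau\theta_i$. Let $\W_\theta$ be the weights given by the hypothesis.

The loss at score $s$ is $\frac12(\phi_+(s)+\phi_-(s))+\frac12yy'\psi(s)$, and $|\psi|\le1$. Write $\hat s_i=s_{\widehat\W}(A,Q_i)$. We compare the expected losses on three kinds of pairs.
\begin{itemize}
\item On $(A,A)$, the loss of $\W_\theta$ is zero.
\item On a pair formed by $A$ and $Q_i$, the learner loses at least $\frac12(\kappa+\tau\theta_i\psi(\hat s_i))$, and $\W_\theta$ loses $\frac12(\kappa-\tau\Delta)$. These pairs have total probability $1/2$.
\item On $(Q_i,Q_j)$, the learner loses at least $\frac12(\kappa-\tau^2)$, and $\W_\theta$ loses at most $\frac12(\kappa+\tau^2)$. These pairs have total probability $1/4$.
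\end{itemize}
Therefore
\[
R(\widehat\W)-R(\W_\theta)\ge\frac\tau4\Big(\Delta-\tau+\frac1K\sum_i\theta_i\psi(\hat s_i)\Big).
\]
If two vectors $\theta$ differ only at $i$, the Kullback--Leibler divergence between the two laws of $D_n$ is at most $\frac n{2K}\tau\ln\frac{1+\tau}{1-\tau}\le2n\tau^2/K$. By Pinsker's inequality, their total variation distance is at most $\tau\sqrt{n/K}\le\Delta/4$. For uniform $\theta$ this gives $\E[\theta_i\psi(\hat s_i)]\ge-\Delta/4$. Since also $\tau\le\Delta/4$, the average excess risk is at least $\tau\Delta/8$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:linear}}
\begin{proof}
We have $\phi_i(s)=\int_0^1\mathbf 1[\phi_i(s)>t]\,dt$. By (F2), it suffices to show that for each $t$ the sets $\{i:\phi_i(\langle\W,\Z_i\rangle)>t\}$ have VC dimension at most $k$.

Suppose $k+1$ indices are shattered, and take a nontrivial relation $\sum_ic_i\Z_i=0$ among them. For each of these indices, $\{s:\phi_i(s)>t\}$ and its complement split $\mathbb R$ into a lower and an upper half-line. By shattering, some $\W$ puts $\langle\W,\Z_i\rangle$ in the upper half-line exactly when $c_i>0$, and some $\W'$ makes the opposite choices. Then $\sum_ic_i\langle\W-\W',\Z_i\rangle>0$, a contradiction.
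\end{proof}

\subsection{Proof of Lemma \ref{lem:entropy}}
\begin{proof}
Assign each pattern of $g$ in $\Sigma$ to one node that carries it. This splits the patterns into at most $N$ chains. Write one chain as $v_1,\dots,v_k$ in order of increasing level, where $k\le H$. Put $x_i=\min\{\mu_g(v_i),\mu_{g'}(v_i)\}$ and $x_{k+1}=0$. The $x_i$ are nonincreasing and lie in $\{0\}\cup[1/N,1]$. With $F_i=\frac1H\sum_{l\le i}w_{v_l}$, the chain contributes
\[
\sum_{i=1}^kF_i\,(x_i-x_{i+1})
\]
to the score. The sequence $(F_i)$ is nonnegative, nondecreasing and independent of $g'$.

First replace each $F_i$ by $\min\{F_i,bN\}$. If some $i$ has $F_i>bN$ and $x_i>0$, the chain contributes at least $bNx_i\ge b$ both before and after the change. Otherwise its contribution is unchanged. So $\min\{s,b\}$ is unchanged, where $s$ is the total score.

Next round each $F_i$ down to a point $\tilde F_i$ of $\{0\}\cup\{(\delta b/N)(1+\delta)^j:j\ge0\}$. Then $\tilde F_i\le F_i\le(1+\delta)\tilde F_i+\delta b/N$. Summing over the chains, the rounded score $\tilde s$ satisfies $\tilde s\le s\le(1+\delta)\tilde s+\delta b$. Hence $|\min\{s,b\}-\min\{\tilde s,b\}|\le2\delta b$ for every $g'$.

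The grid has $\Lambda=O(\delta^{-1}\log(N/\delta))$ positive points up to $bN$. A nondecreasing rounded sequence is determined by how many of its terms reach each of them. So there are at most $(H+1)^{\Lambda N}$ rounded score functions.
\end{proof}

\end{document}
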